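\documentclass[reqno,11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\bA}{{\bf A}}
\newcommand{\bB}{{\bf B}}
\newcommand{\bH}{{\bf H}}
\newcommand{\bI}{{\bf I}}
\newcommand{\bM}{{\bf M}}
\newcommand{\bR}{{\bf R}}
\newcommand{\bT}{{\bf T}}
\newcommand{\bU}{{\bf U}}
\newcommand{\bW}{{\bf W}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{obs}[theorem]{Remark}

\begin{document}

\title[Operator Convex Averages and the Free Convolution]{Operator Convex Averages of ${\bf A}+{\bf UBU}^{*}$ Are Bounded by the Free Convolution, with Applications to Gaussian Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

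\begin{abstract}
Let $\bA$ and $\bB$ be $n\times n$ Hermitian matrices with eigenvalues $a_i$ and $b_j$, and let $\bU$ be a Haar unitary matrix. We prove that
$\frac1n\E[\Tr f(\bA+\bU\bB\bU^{*})]\leq\int f\,d(\mu_{\bA}\boxplus\mu_{\bB})$
for every $n$ and every $f$ that is operator convex on an open interval containing all the sums $a_i+b_j$. The inequality comes from an exact formula. For positive definite $\bA$ and $\bB$, the mean normalized trace of $(\bA+\bU\bB\bU^{*})^{-1}$ is a convex combination, with explicit weights, of the values given by \emph{all} the solutions of the subordination equations. As a consequence, the large system formula is a lower bound for the ergodic mutual information of every complex Rayleigh MIMO channel with Kronecker correlation, for all antenna numbers and all signal to noise ratios. When only one end of the link is correlated, the large system formula for the MMSE is an upper bound, and both errors per antenna are completely monotone as the system is enlarged proportionally.
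\end{abstract}

\maketitle

\section{Introduction}

\noindent Many applications of random matrices use a formula derived in infinite dimension for a system of modest size. Wireless communication is a typical case. A Rayleigh MIMO channel with $t$ transmitting antennas, $r$ receiving antennas and Kronecker correlation is described by
$$
{\bf y}=\bR^{1/2}\bH\bT^{1/2}{\bf u}+{\bf n}.
$$
The $r\times t$ matrix $\bH$, the input ${\bf u}$ and the noise ${\bf n}$ have independent standard complex Gaussian entries. The matrices $\bR$ and $\bT$ are positive semidefinite, and $\bT$ includes the precoder and the signal to noise ratio. The ergodic mutual information is
\begin{equation}\label{mi}
\mathcal{I}=\E\Big[\log\det\big(\bI_r+\bR^{1/2}\bH\bT\bH^{*}\bR^{1/2}\big)\Big],
\end{equation}
and its maximum over the precoder is the capacity \cite{Telatar}. It is usually replaced by the large system formula
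\begin{equation}\label{ls}
\overline{\mathcal{I}}=\log\det(\bI_r+\tilde\delta\bR)+\log\det(\bI_t+\delta\bT)-\delta\tilde\delta,
\end{equation}
where $(\delta,\tilde\delta)$ is the nonnegative solution of
\begin{equation}\label{delta}
\delta=\Tr\,\bR(\bI_r+\tilde\delta\bR)^{-1},\qquad \tilde\delta=\Tr\,\bT(\bI_t+\delta\bT)^{-1}.
\end{equation}
The same two numbers are used to approximate the minimum mean square error (MMSE) of a linear receiver.

\vspace{0.1cm}
\noindent These approximations are limiting cases of one in free probability. Let $\bA$ and $\bB$ be Hermitian $n\times n$ matrices with empirical eigenvalue distributions $\mu_{\bA}$ and $\mu_{\bB}$, and let $\bU$ be a Haar unitary. For large $n$, the eigenvalue distribution of $\bA+\bU\bB\bU^{*}$ is close to the free convolution $\mu_{\bA}\boxplus\mu_{\bB}$ \cite{V86,V91,PV}.

\vspace{0.1cm}
\noindent The size of the error has been studied at length. Formula (\ref{ls}) was obtained by the replica method in \cite{MSS03}. Its error is $O(1/t)$ for proportional dimensions, bounded correlations and fixed signal to noise ratio \cite{Hachem,Dumont}. Rates for $\bA+\bU\bB\bU^{*}$ are given in \cite{BES}. There are also exact formulas. Tucci and Vega \cite{TV} computed $\E[\Tr f(\bH\bA\bH^{*})]$ for square $\bH$ by expanding traces in Schur polynomials of hook shape, and \cite{Simon,Shin} express (\ref{mi}) through determinants. These results do not say whether the rate promised by (\ref{ls}) is achievable with a given finite number of antennas.

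\vspace{0.1cm}
\noindent Three kinds of inequalities are known to us in this direction. Marcus, Spielman and Srivastava \cite{MSS} compare the zeros of the expected characteristic polynomial of $\bA+\bU\bB\bU^{*}$ with the free convolution. This bounds $\log\E\det$ from below, but not the smaller quantity $\E\log\det$. Hein\"avaara \cite{Hein} shows that the free convolution is dominated by the classical one on functions with $f''''\geq0$, and Kumar and Meka \cite{KM} obtain the classical upper bound for Haar averages in finite dimension. Finally, for uncorrelated complex Gaussian matrices, the average singular value and other fractional moments are monotone in the dimension \cite{AP,BD,Hutnik}, which answers a question from \cite{BKS}.

\vspace{0.1cm}
\noindent Here we compare the finite average with the free one, with no error term. Starting from the hook expansion used in \cite{TV}, we show that the finite size error is carried by the solutions of the large system equations that are normally discarded. Each of them enters with a nonnegative weight, and all of them push in the same direction.

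\vspace{0.1cm}
\noindent Section \ref{sec_prelim} collects the identities on Schur polynomials. Section \ref{sec_unitary} contains the exact formula, Theorem \ref{formula}, and the main result, Theorem \ref{main}. It states that
\begin{equation}\label{mainineq}
\frac1n\,\E\Big[\Tr f(\bA+\bU\bB\bU^{*})\Big]\leq\int f\,d(\mu_{\bA}\boxplus\mu_{\bB})
\end{equation}
whenever $f$ is operator convex on an open interval that contains every sum of an eigenvalue of $\bA$ and an eigenvalue of $\bB$. Examples on $(0,\infty)$ are $1/x$, $-\log x$, $x\log x$ and $-\sqrt{x}$. In Section \ref{sec_gauss} we deduce that $\mathcal{I}\geq\overline{\mathcal{I}}$ for all $r,t,\bR,\bT$. For the ensemble of \cite{TV}, where $\bR=\bI_r$, we also bound the MMSE and prove complete monotonicity in the dimension.

\section{Hook Schur Polynomials Preliminaries}\label{sec_prelim}

\noindent Let $e_k$ and $h_k$ be the elementary and the complete symmetric polynomials. For $x=(x_1,\ldots,x_n)$, write $x^{-i}$ for $x$ with the entry $x_i$ deleted, and $x^{+i}$ for $x$ with that entry repeated. Then
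\begin{equation}\label{elem}
\begin{aligned}
e_k(x)&=e_k(x^{-i})+x_ie_{k-1}(x^{-i}), &\qquad \sum_i e_k(x^{-i})&=(n-k)e_k(x),\\
h_k(x)&=h_k(x^{+i})-x_ih_{k-1}(x^{+i}), & \sum_i h_k(x^{+i})&=(n+k)h_k(x).
\end{aligned}
\end{equation}
Let $s_{p,q}$ be the Schur polynomial of the hook $(p+1,1^q)$. It is zero if $q\geq n$, and we set it to zero if $p<0$ or $q<0$. Symmetric polynomials of a matrix are evaluated at its eigenvalues. We use the following classical facts \cite[Section I.3]{Mac}:
\begin{equation}\label{hook}
\Tr({\bf X}^m)=\sum_{p+q+1=m}(-1)^qs_{p,q}({\bf X}),\qquad
s_{p,q}(\bI_n)=\frac{n}{p+q+1}\binom{n+p}{p}\binom{n-1}{q},
\end{equation}
\begin{equation}\label{gen}
\Phi:=\prod_{i=1}^n\frac{1+vx_i}{1-ux_i}=1+(u+v)\sum_{p,q\geq0}s_{p,q}(x)\,u^pv^q.
\end{equation}
Differentiation of (\ref{gen}) gives
\begin{equation}\label{dhook}
\partial_{x_i}s_{p,q}(x)=h_p(x^{+i})\,e_q(x^{-i}).
\end{equation}
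Put $\mathcal{L}_m=\sum_ix_i^m\partial_{x_i}$. One checks that $\mathcal{L}_0\Phi=(n(u+v)+u^2\partial_u-v^2\partial_v)\Phi$ and $\mathcal{L}_2\Phi=(u+v)(\partial_u-\partial_v)\Phi$. Comparing coefficients and using homogeneity,
\begin{equation}\label{ladder}
\begin{aligned}
h_pe_q&=s_{p-1,q}+s_{p,q-1},\\
\mathcal{L}_0s_{p,q}&=(n+p)s_{p-1,q}+(n-q)s_{p,q-1},\\
\mathcal{L}_1s_{p,q}&=(p+q+1)s_{p,q},\\
\mathcal{L}_2s_{p,q}&=(p+1)s_{p+1,q}-(q+1)s_{p,q+1},
\end{aligned}
\end{equation}
with the two exceptions $h_0e_0=1$ and $\mathcal{L}_0s_{0,0}=n$.

\vspace{0.1cm}
\noindent For $x,y\in\R^N$ let ${\bf X}=\diag(x)$, ${\bf Y}=\diag(y)$ and
$$
Z^{\pm}(x,y)=\E\Big[\det(\bI_N-{\bf X}\bU{\bf Y}\bU^{*})^{\pm1}\Big],
$$
where $\bU$ is a Haar unitary of size $N$, and $Z^{\pm}=1$ if $N=0$. Schur orthogonality gives
$\E[s({\bf X}\bU{\bf Y}\bU^{*})]=s(x)s(y)/s(\bI_N)$ for every nonzero Schur polynomial $s$. Hence
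\begin{equation}\label{Z}
Z^{+}(x,y)=\sum_{k=0}^{N}(-1)^k\frac{e_k(x)e_k(y)}{\binom Nk},\qquad
Z^{-}(x,y)=\sum_{k\geq0}\frac{h_k(x)h_k(y)}{\binom{N+k-1}{k}},
\end{equation}
the second one when all $|x_iy_j|<1$. The first sum is $1/N!$ times the permanent of the matrix $(1-x_iy_j)$.

\vspace{0.1cm}
\noindent The next Proposition relates the average of the logarithm to $Z^{+}$ and $Z^{-}$. Factorizations of this type are familiar from the Toda lattice approach to replicas \cite{SV}.

\begin{prop}\label{ident}
For $x,y\in(-1,1)^n$ let $F_{ij}=Z^{+}(x^{-i},y^{-j})$ and $G_{ij}=Z^{-}(x^{+i},y^{+j})$, and write $Z^{\pm}=Z^{\pm}(x,y)$.
\begin{enumerate}
\item[(a)] All row and column sums of the matrix $((1-x_iy_j)F_{ij})$ equal $nZ^{+}$, and those of $((1-x_iy_j)G_{ij})$ equal $nZ^{-}$.
\item[(b)] $\partial_{x_i}\partial_{y_j}\E[\log\det(\bI_n-{\bf X}\bU{\bf Y}\bU^{*})]=-F_{ij}G_{ij}/n$.
\item[(c)] $\sum_{i,j}(1-x_iy_j)^2F_{ij}G_{ij}=n^2(2Z^{+}Z^{-}-1)$.
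\end{enumerate}
\end{prop}

\begin{proof}
All the series below converge geometrically, together with their derivatives.

(a) By (\ref{elem}), $\sum_jy_je_k(y^{-j})=(k+1)e_{k+1}(y)$ and $\sum_jy_jh_k(y^{+j})=(k+1)h_{k+1}(y)$. Substituting in (\ref{Z}) and shifting the index,
\begin{align*}
\sum_j(1-x_iy_j)F_{ij}&=n\sum_k(-1)^k\frac{\big(e_k(x^{-i})+x_ie_{k-1}(x^{-i})\big)e_k(y)}{\binom nk}=nZ^{+},\\
\sum_j(1-x_iy_j)G_{ij}&=n\sum_k\frac{\big(h_k(x^{+i})-x_ih_{k-1}(x^{+i})\big)h_k(y)}{\binom{n+k-1}{k}}=nZ^{-}.
\end{align*}
The column sums follow by symmetry.

(b) Write $\langle f\rangle=f(x)f(y)$ and
$$
w_{p,q}=\frac{(-1)^q}{\binom{n+p}{p}\binom{n-1}{q}}\quad(0\leq q<n),\qquad
v_{p,q}=\frac{(-1)^q}{\binom{n+p-1}{p}\binom{n}{q}}\quad(0\leq q\leq n).
$$
Expanding the logarithm and using (\ref{hook}), the average in (b) equals $-\frac1n\sum w_{p,q}\langle s_{p,q}\rangle$. By (\ref{dhook}) and (\ref{Z}), $\partial_{x_i}\partial_{y_j}\sum w_{p,q}\langle s_{p,q}\rangle=F_{ij}G_{ij}$.

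(c) By the last identity, we have to prove that
$$
\sum_{p,q} w_{p,q}\Big(\langle\mathcal{L}_0s_{p,q}\rangle-2\langle\mathcal{L}_1s_{p,q}\rangle+\langle\mathcal{L}_2s_{p,q}\rangle\Big)=2n^2\sum_{p,q} v_{p,q}\langle h_pe_q\rangle-n^2.
$$
Expand both sides by (\ref{ladder}). Three kinds of terms occur. The constant term is $n^2$ on both sides. For $p\geq1$ and $1\leq q<n$, the product $s_{p-1,q}(x)s_{p,q-1}(y)$ has on the left the coefficient
$$
(n+p)(n-q)w_{p,q}-pq\,w_{p-1,q-1}=2n^2v_{p,q},
$$
as it does on the right. The same holds with $x$ and $y$ exchanged. Finally, the coefficient of $\langle s_{p,q}\rangle$ on the left is $w_{p,q}$ times
$$
(n+p+1)(p+1)-(n-q-1)(q+1)-2(p+q+1)^2+p(n+p)-q(n-q),
$$
and on the right it is $w_{p,q}$ times $2(p+1)(n-q)-2(n+p)(q+1)$. Both expressions equal $2n(p-q)-4pq-2p-2q$.
\end{proof}

\section{Averages over the Unitary Group}\label{sec_unitary}

\noindent Until Theorem \ref{main}, the matrices $\bA=\diag(a_i)$ and $\bB=\diag(b_j)$ are positive definite, with $n_A\geq2$ and $n_B\geq2$ distinct eigenvalues. We put $\bM=\bA+\bU\bB\bU^{*}$. The subordination equations of the free convolution, at the spectral parameter zero, are
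\begin{equation}\label{sub}
\frac1n\sum_{i=1}^n\frac1{a_i+\alpha}=\frac1n\sum_{j=1}^n\frac1{b_j+\beta}=\frac1{\alpha+\beta}.
\end{equation}

\begin{lemma}\label{solutions}
Let $d=(n_A-1)(n_B-1)$. The system (\ref{sub}) has exactly $d+1$ solutions $(\alpha_\nu,\beta_\nu)$. They are real, and can be numbered so that $\alpha_0,\beta_0>0$ and $\alpha_\nu,\beta_\nu<0$ for $1\leq\nu\leq d$. Writing $g_\nu=1/(\alpha_\nu+\beta_\nu)$, we have
$$
g_0=\int x^{-1}\,d(\mu_{\bA}\boxplus\mu_{\bB})(x).
$$
\end{lemma}

\begin{proof}
The system says that $\beta=f_{\bA}(\alpha)$ and $\alpha=f_{\bB}(\beta)$, where
$$
f_{\bA}(\alpha)=\frac{n}{\sum_i(a_i+\alpha)^{-1}}-\alpha=\frac{\sum_ia_i(a_i+\alpha)^{-1}}{\sum_i(a_i+\alpha)^{-1}}.
$$
On $[0,\infty]$ this function is a weighted mean of the $a_i$. It has $n_A-1$ poles, which are real and simple with negative residues, so it preserves the upper half plane. Thus $f=f_{\bB}\circ f_{\bA}$ is a real rational function of degree $d$ that preserves the upper half plane and is finite and positive on $[0,\infty]$. It therefore has $d$ simple negative poles with negative residues. The function $f(\alpha)-\alpha$ changes sign between consecutive poles, between the last pole and $0$, and on $(0,\infty)$. This accounts for all its $d+1$ zeros, and they are simple.

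If a zero $\alpha$ is negative, then $\beta=f_{\bA}(\alpha)$ is finite and negative, because $f_{\bB}>0$ on $[0,\infty]$. Since $f_{\bA}(-a_i)=a_i$ and $f_{\bB}(-b_j)=b_j$, no denominator in (\ref{sub}) vanishes.

Let $K_\mu$ be the inverse near infinity of $z\mapsto\int(z-x)^{-1}d\mu(x)$. The free convolution is characterized by $K_{\mu\boxplus\mu'}(w)=K_\mu(w)+K_{\mu'}(w)-1/w$ \cite{V86}. Replace $\bA$ by $\bA+c\bI_n$ in (\ref{sub}). For large $c$ we have $\beta_0\geq c$, so $K_{\mu_{\bA}}(-g_0)=-c-\alpha_0$ and $K_{\mu_{\bB}}(-g_0)=-\beta_0$. Hence $g_0=\int(x+c)^{-1}d(\mu_{\bA}\boxplus\mu_{\bB})$. Both sides are analytic for $c\geq0$, so they agree at $c=0$.
\end{proof}

\noindent To use Section \ref{sec_prelim} we change coordinates. Given $\sigma,\tau>0$, let
\begin{equation}\label{coord}
x_i=\frac{\tau-a_i}{a_i+\sigma},\qquad y_j=\frac{\sigma-b_j}{b_j+\tau}.
\end{equation}
In every dimension,
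\begin{equation}\label{cov}
(\bA+\sigma)(\bI-{\bf X}\bU{\bf Y}\bU^{*})(\bU\bB\bU^{*}+\tau)=(\sigma+\tau)\bM.
\end{equation}
With $\lambda=\tau/\sigma$, the maps (\ref{coord}) send $(0,\infty)$ onto $(-1,\lambda)$ and $(-1,1/\lambda)$. It follows that, for every $\lambda>0$,
\begin{equation}\label{pos}
Z^{\pm}\ \text{are positive and real analytic on}\ (-1,\lambda)^N\times(-1,1/\lambda)^N.
\end{equation}

\noindent To each solution of (\ref{sub}) we attach the vectors $X=X^\nu$, $Y=Y^\nu$ and the number $\rho_\nu$ given by
$$
X_i=\frac{\beta_\nu-a_i}{a_i+\alpha_\nu},\qquad Y_j=\frac{\alpha_\nu-b_j}{b_j+\beta_\nu},\qquad \rho_\nu=\frac{\|X\|^2\|Y\|^2}{n^2}.
$$
Since $g_\nu(1+X_i)=(a_i+\alpha_\nu)^{-1}$ and $g_\nu(1+Y_j)=(b_j+\beta_\nu)^{-1}$, the equations (\ref{sub}) say that $\sum X_i=\sum Y_j=0$. For $\nu\geq1$ put $\xi^\nu_i=1/X_i$ and $\eta^\nu_j=1/Y_j$. These are the coordinates (\ref{coord}) for $\sigma=-\beta_\nu$ and $\tau=-\alpha_\nu$. Finally, for $\xi,\eta\in\R^n$ define
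$$
\Lambda(\xi,\eta)=\sum_{\substack{0\leq k\leq n\\ k\neq n-1}}\frac{(-1)^k\,e_k(\xi)\,e_k(\eta)}{(n-1-k)\binom nk}.
$$

\begin{theorem}\label{formula}
Let $\bA$ and $\bB$ be positive definite and not multiples of the identity. Then $\rho_\nu>1$ for $\nu\geq1$, and
\begin{equation}\label{mixture}
\frac1n\,\E\Big[\Tr(\bA+\bU\bB\bU^{*})^{-1}\Big]=\sum_{\nu=0}^d\frac{\kappa_\nu}{\alpha_\nu+\beta_\nu},
\end{equation}
where
$$
\kappa_\nu=\frac{\Lambda(\xi^\nu,\eta^\nu)}{\rho_\nu-1}\int_0^1u^nZ^{-}(u\xi^\nu,\eta^\nu)\,du\quad(\nu\geq1),\qquad \kappa_0=1-\sum_{\nu\geq1}\kappa_\nu.
$$
All the weights $\kappa_0,\ldots,\kappa_d$ are nonnegative.
\end{theorem}

\noindent The sign of the weights rests on the following Lemma. Its proof moves two variables at a time, in the manner of Hoeffding \cite{Hoeffding}.

\begin{lemma}\label{sign}
Let $n\geq2$ and $\lambda>0$. If $\xi\in[-1,\lambda]^n$ and $\eta\in[-1,1/\lambda]^n$ have nonzero entries and $\sum1/\xi_i=\sum1/\eta_j=0$, then $\Lambda(\xi,\eta)\geq0$.
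\end{lemma}

\begin{proof}
The hypothesis gives $e_{n-1}(\xi)=0$, so $0$ is a critical point of $\prod(z-\xi_i)$. Let $\xi^\circ\in[-1,\lambda]^{n-2}$ list the remaining critical points, and define $\eta^\circ$ in the same way. Then $e_k(\xi^\circ)=\frac{n-k}{n}e_k(\xi)$ for $k\leq n-2$. Using $\binom{n-2}{k}=\frac{(n-k)(n-k-1)}{n(n-1)}\binom nk$ in (\ref{Z}), we get
\begin{equation}\label{L1}
\Lambda(\xi,\eta)=\frac{n}{n-1}Z^{+}(\xi^\circ,\eta^\circ)-Z^{+}(\xi,\eta)
\end{equation}
and
\begin{equation}\label{L2}
\Lambda\big(\xi,(0,0,\eta_3,\ldots,\eta_n)\big)=\frac{1}{n-1}Z^{+}\big(\xi^\circ,(\eta_3,\ldots,\eta_n)\big)\geq0.
\end{equation}
The inequality follows from (\ref{pos}) by continuity.

\vspace{0.1cm}
\noindent\emph{Reduction to the endpoints.} Suppose that two entries of $\eta$, say $\eta_1$ and $\eta_2$, lie in $(-1,1/\lambda)$. Their reciprocals lie in $(-\infty,-1)\cup(\lambda,\infty)$. Keeping the sum of the reciprocals fixed, move them apart if they have the same sign, and towards each other otherwise, until one reaches $-1$ or $\lambda$. The new vector $\hat\eta$ satisfies the hypotheses, and $\eta_1\eta_2=\theta\hat\eta_1\hat\eta_2$ with $0<\theta<1$. As the sum of the reciprocals is unchanged, also $\eta_1+\eta_2=\theta(\hat\eta_1+\hat\eta_2)$. Now $\Lambda$ is an affine function of the pair $(\eta_1+\eta_2,\eta_1\eta_2)$. By (\ref{L2}),
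$$
\Lambda(\xi,\eta)=\theta\Lambda(\xi,\hat\eta)+(1-\theta)\Lambda\big(\xi,(0,0,\eta_3,\ldots,\eta_n)\big)\geq\theta\Lambda(\xi,\hat\eta).
$$
We repeat this step, and then do the same with $\xi$. So we may assume that $\xi$ consists of $k$ entries $\lambda$, $l$ entries $-1$ and one more entry $\xi_*$, and that $\eta$ consists of $k'$ entries $1/\lambda$, $l'$ entries $-1$ and one more entry $\eta_*$. Here $k+l=k'+l'=n-1$.

\vspace{0.1cm}
\noindent\emph{The endpoint case.} We have
$$
1-xy=\frac{1+x}{1+\lambda}\,(1-\lambda y)+\frac{\lambda-x}{1+\lambda}\,(1+y).
$$
Expanding the permanent accordingly gives $Z^{+}(x,y)=\sum_mf_m\tilde f_m/\binom Nm$ for $x,y\in\R^N$, where $f_m$ and $\tilde f_m$ are the coefficients of $w^m$ in
$$
f(w)=\prod_i\frac{(1+x_i)w+\lambda-x_i}{1+\lambda},\qquad \tilde f(w)=\prod_j\big((1-\lambda y_j)w+1+y_j\big).
$$
Let $c_1w+c_0$ and $c_1'w+c_0'$ be the factors of $\xi_*$ and $\eta_*$. Their coefficients are nonnegative. With $C=(1+\lambda)^{l'}(1+1/\lambda)^{k'}$, the polynomials of $(\xi,\eta)$ are
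$$
w^k(c_1w+c_0)\qquad\text{and}\qquad Cw^{l'}(c_1'w+c_0').
$$
The derivative of $(z-\lambda)^k(z+1)^l(z-\xi_*)$ is $nz(z-\lambda)^{k-1}(z+1)^{l-1}(z-\zeta)$ for some $\zeta$. Dividing by $(z-\lambda)^{k-1}(z+1)^{l-1}$ and evaluating at $-1$ and $\lambda$, we find
$$
n(1+\zeta)=l(1+\lambda)(1+\xi_*),\qquad n\lambda(\lambda-\zeta)=k(1+\lambda)(\lambda-\xi_*).
$$
The same holds for $\eta$ with $1/\lambda$ in place of $\lambda$. Hence the polynomials of $(\xi^\circ,\eta^\circ)$ are
$$
\frac{1+\lambda}{n}\,w^{k-1}\Big(lc_1w+\frac{kc_0}{\lambda}\Big)\qquad\text{and}\qquad
\frac{C\lambda}{n(1+\lambda)}\,w^{l'-1}\Big(k'c_1'w+\frac{l'c_0'}{\lambda}\Big).
$$
This remains true when a multiplicity is zero, since $\zeta$ is then the corresponding endpoint and cancels the negative power.

We insert these polynomials in (\ref{L1}). If $|l'-k|\geq2$, both terms vanish. If $l'=k+1$, both equal $Cc_1c_0'/\binom n{k+1}$. If $l'=k-1$, both equal $Cc_0c_1'/\binom nk$. In these cases $\Lambda=0$. If $l'=k$, then
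$$
\Lambda=\frac{C\,k!\,l!}{n!}\Big[(\lambda l-k-1)c_1c_1'+\Big(\frac k\lambda-l-1\Big)c_0c_0'\Big].
$$
Put $\omega=\lambda l-k$. The constraints give $1/\xi_*=\omega/\lambda$ and $1/\eta_*=-\omega$. Therefore
$$
c_1'=\frac{\omega+\lambda}{\omega},\qquad c_0'=\frac{\omega-1}{\omega},\qquad c_1=\frac{c_1'}{1+\lambda},\qquad c_0=\frac{\lambda c_0'}{1+\lambda},
$$
and the bracket equals $\omega c_0'c_1'(c_1'-c_0')/(1+\lambda)=c_0'c_1'\geq0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{formula}]
\emph{Step 1: the average as an inner product.} In the coordinates (\ref{coord}) define $Z=Z^{+}(x,y)Z^{-}(x,y)$ and
$$
P_{ij}=(1-x_iy_j)\frac{Z^{+}(x^{-i},y^{-j})}{Z^{+}(x,y)},\qquad Q_{ij}=(1-x_iy_j)\frac{Z^{-}(x^{+i},y^{+j})}{Z^{-}(x,y)}.
$$
By (\ref{cov}) in the dimensions $1$, $n-1$, $n$ and $n+1$, none of $Z,P,Q$ depends on $\sigma$ and $\tau$. Taking $\sigma=\tau=1$ we may apply Proposition \ref{ident}. Thus all row and column sums of $P$ and $Q$ equal $n$, and
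\begin{equation}\label{norm}
\sum_{i,j}P_{ij}Q_{ij}=n^2(2-1/Z).
\end{equation}
Moreover $\frac{dx_i}{da_i}\frac{dy_j}{db_j}=(1-x_iy_j)^2/(a_i+b_j)^2$. So part (b) and (\ref{cov}) give
$$
\E\big[|(\bM^{-1}\bU)_{ij}|^2\big]=-\partial_{a_i}\partial_{b_j}\E[\log\det\bM]=\frac{Z\,P_{ij}Q_{ij}}{n(a_i+b_j)^2}.
$$
Since $\Tr\,\bM^{-1}=\Tr\,\bM^{-2}(\bA+\bU\bB\bU^{*})=\sum_{i,j}(a_i+b_j)|(\bM^{-1}\bU)_{ij}|^2$, we obtain
\begin{equation}\label{inner}
\E[\Tr\,\bM^{-1}]=\frac Zn\,(P,Q),\qquad\text{where}\quad (P,Q):=\sum_{i,j}\frac{P_{ij}Q_{ij}}{a_i+b_j}.
\end{equation}

\noindent\emph{Step 2: an orthogonal basis.} Let $\mathcal{V}$ be the space of real $n\times n$ matrices whose $(i,j)$ entry depends only on the values $(a_i,b_j)$, and whose row and column sums are all equal. It has dimension $d+1$ and contains $P$ and $Q$. It also contains the matrices
$$
D^\nu_{ij}=1-X^\nu_iY^\nu_j=g_\nu(a_i+b_j)(1+X_i^\nu)(1+Y_j^\nu),\qquad 0\leq\nu\leq d,
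$$
which have row and column sums $n$. For any $V\in\mathcal{V}$ with row sums $n$, the second expression gives
\begin{equation}\label{pair}
(D^\nu,V)=g_\nu\Big(n^2+\sum_{i,j}X_i^\nu Y_j^\nu V_{ij}\Big).
\end{equation}
Two different solutions differ in both coordinates. For $\nu\neq\nu'$, partial fractions and (\ref{sub}) give
$$
g_\nu g_{\nu'}\big(n+X^\nu\cdot X^{\nu'}\big)=\sum_i\frac1{(a_i+\alpha_\nu)(a_i+\alpha_{\nu'})}=n\,\frac{g_{\nu'}-g_\nu}{\alpha_\nu-\alpha_{\nu'}}.
$$
Hence $X^\nu\cdot X^{\nu'}=n(\beta_\nu-\beta_{\nu'})/(\alpha_\nu-\alpha_{\nu'})$, and by symmetry $(X^\nu\cdot X^{\nu'})(Y^\nu\cdot Y^{\nu'})=n^2$. Consequently, for all $\nu,\nu'$,
\begin{equation}\label{gram}
(D^\nu,D^{\nu'})=n^2g_\nu(1-\rho_\nu){\bf 1}_{\nu=\nu'},\qquad
\sum_{i,j}D^\nu_{ij}D^{\nu'}_{ij}=2n^2-n^2(1-\rho_\nu){\bf 1}_{\nu=\nu'}.
\end{equation}
The form $(\cdot,\cdot)$ is positive definite. So the $D^\nu$ are an orthogonal basis of $\mathcal{V}$, and $\rho_0<1<\rho_\nu$ for $\nu\geq1$. Let
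$$
\varphi_\nu=1+\frac1{n^2}\sum_{i,j}X_i^\nu Y_j^\nu P_{ij},\qquad \psi_\nu=1+\frac1{n^2}\sum_{i,j}X_i^\nu Y_j^\nu Q_{ij}.
$$
By (\ref{pair}), $P=\sum_\nu\frac{\varphi_\nu}{1-\rho_\nu}D^\nu$ and $Q=\sum_\nu\frac{\psi_\nu}{1-\rho_\nu}D^\nu$. Comparing row sums, the coefficients in each expansion add up to one. Inserting the expansions in (\ref{inner}) and (\ref{norm}) and using (\ref{gram}), we find
\begin{equation}\label{two}
\frac1n\E[\Tr\,\bM^{-1}]=\sum_{\nu=0}^d\frac{Z\varphi_\nu\psi_\nu}{1-\rho_\nu}\,g_\nu,\qquad \sum_{\nu=0}^d\frac{Z\varphi_\nu\psi_\nu}{1-\rho_\nu}=1.
\end{equation}

\noindent\emph{Step 3: the weights.} Fix $\nu\geq1$, and compute $Z$, $P$ and $Q$ in the coordinates $(\xi,\eta)=(\xi^\nu,\eta^\nu)$. Then
\begin{align}
Z^{+}(\xi,\eta)\,\varphi_\nu&=Z^{+}(\xi,\eta)+\frac1{n^2}\sum_{i,j}\Big(\frac1{\xi_i\eta_j}-1\Big)Z^{+}(\xi^{-i},\eta^{-j}),\label{phi}\\
Z^{-}(\xi,\eta)\,\psi_\nu&=Z^{-}(\xi,\eta)+\frac1{n^2}\sum_{i,j}\Big(\frac1{\xi_i\eta_j}-1\Big)Z^{-}(\xi^{+i},\eta^{+j}).\label{psi}
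\end{align}
Since $\sum1/\xi_i=0$, the identities (\ref{elem}) give
$$
\sum_i\frac{e_{k+1}(\xi^{-i})}{\xi_i}=-(n-k)e_k(\xi),\qquad \sum_i\frac{h_{k+1}(\xi^{+i})}{\xi_i}=(n+k)h_k(\xi),
$$
and likewise for $\eta$. Therefore the right side of (\ref{phi}) is the sum (\ref{Z}) for $Z^{+}(\xi,\eta)$ with its $k$-th term multiplied, for $k\leq n-2$, by
$$
1-\frac{(k+1)(n-k)}{n(n-k-1)}-\frac{n-k}{n}=-\frac1{n-1-k}.
$$
The term $k=n-1$ vanishes and the term $k=n$ is unchanged. So (\ref{phi}) equals $-\Lambda(\xi,\eta)$. In (\ref{psi}) the multiplier of the $k$-th term is
$$
1+\frac{(k+1)(n+k)}{n(n+k+1)}-\frac{n+k}{n}=\frac1{n+k+1}.
$$
So the right side of (\ref{psi}) equals $\int_0^1u^nZ^{-}(u\xi,\eta)\,du$, provided all $|\xi_i\eta_j|<1$. To remove this condition, replace $\xi$ by $\epsilon\xi$. The identity holds for small $\epsilon>0$, and by (\ref{pos}) both sides are analytic for $0<\epsilon\leq1$.

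Thus the coefficients in (\ref{two}) are the $\kappa_\nu$. For $\nu\geq1$ they are nonnegative by Lemma \ref{sign} and (\ref{pos}). Finally $\kappa_0>0$, because the left side of (\ref{mixture}) is positive while $g_\nu<0$ for $\nu\geq1$.
\end{proof}

\noindent Recall that $f$ is operator convex on an interval if ${\bf X}\mapsto f({\bf X})$ is convex, in the positive semidefinite order, on the Hermitian matrices of every size with spectrum in that interval.

\begin{theorem}\label{main}
Let $\bA$ and $\bB$ be any Hermitian $n\times n$ matrices, with eigenvalues $a_i$ and $b_j$, and let $\bU$ be a Haar unitary. If $f$ is operator convex on an open interval containing all the sums $a_i+b_j$, then
$$
\frac1n\,\E\Big[\Tr f(\bA+\bU\bB\bU^{*})\Big]\leq\int f\,d(\mu_{\bA}\boxplus\mu_{\bB}).
$$
\end{theorem}

\begin{proof}
There is equality if $\bA$ or $\bB$ is scalar, and also if $f$ is affine. In general, after shrinking the interval and making an affine change of variable, we may assume that the interval is $(-1,1)$. By \cite[Theorem V.4.6]{Bhatia} there is a finite positive measure $\pi$ with
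$$
f(x)=f(0)+f'(0)x+\int_{[-1,1]}\frac{x^2}{1-ux}\,d\pi(u).
$$
For $u\neq0$ the integrand is $u^{-2}(1-ux)^{-1}$ plus an affine function, and the case $u=0$ follows by continuity. So it suffices to treat $(1-ux)^{-1}$. As $1-u(a_i+b_j)>0$ for all $i,j$, there is $c\in\R$ such that $c-u\bA$ and $1-c-u\bB$ are both positive definite. For these two matrices, Theorem \ref{formula} bounds the left side by $g_0$, and Lemma \ref{solutions} identifies $g_0$ with the right side.
\end{proof}

\begin{obs}
The bound is the best one in terms of $\mu_{\bA}$ and $\mu_{\bB}$, since it is the limit of the left side for $\bA\otimes\bI_k$ and $\bB\otimes\bI_k$ as $k\to\infty$ \cite{V91}. Operator convex functions satisfy $f''''\geq0$, so on this class Theorem \ref{main} and \cite{Hein} place the free convolution between the Haar average and the classical convolution. The conditions $f''\geq0$ and $f''''\geq0$ alone are not enough. If $\bA=\bB$ is a rank one projection in dimension three, the support of the free convolution ends at $1+\sqrt8/3<1.95$, while $\|\bM\|$ comes arbitrarily close to $2$. So (\ref{mainineq}) fails for $f(x)=\max(x-1.95,0)^5$.
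\end{obs}

\begin{cor}
If $\bA$ and $\bB$ are positive definite, then
\begin{align*}
\E\big[\log\det(\bA+\bU\bB\bU^{*})\big]&\geq n\int\log x\,d(\mu_{\bA}\boxplus\mu_{\bB})(x),\\
\E\big[\log\det(\bI_n+\bA\bU\bB\bU^{*})\big]&\geq n\int\log(1+x)\,d(\mu_{\bA}\boxtimes\mu_{\bB})(x),
\end{align*}
where $\boxtimes$ is the free multiplicative convolution.
\end{cor}

\begin{proof}
For the first inequality take $f=-\log$. For the second, apply the first to $\bA^{-1}$ and $\bB$, add $\log\det\bA$, and use the multiplicativity of the Fuglede--Kadison determinant on the right side.
\end{proof}

\noindent The case $n=2$ can be checked by hand. Let $a_1>a_2>0$ and $b_1>b_2>0$. Then $\det\bM$ is uniformly distributed between $u=(a_1+b_1)(a_2+b_2)$ and $v=(a_1+b_2)(a_2+b_1)$. With $s=\frac12\Tr(\bA+\bB)$,
$$
\frac12\E[\Tr\,\bM^{-1}]=s\,\frac{\log v-\log u}{v-u},\qquad g_0=-g_1=\frac{s}{\sqrt{uv}}.
$$
Here $\kappa_1\geq0$ is the inequality between the geometric and the logarithmic mean.

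\section{Averages over Gaussian Ensembles}\label{sec_gauss}

\noindent From now on $\bH$ is an $r\times t$ matrix with independent standard complex Gaussian entries.

\begin{theorem}\label{mimo}
For all $r,t\geq1$ and all positive semidefinite $\bR$ and $\bT$,
\begin{equation}\label{sinr}
\E\Big[\Tr\,\bR\big(\bI_r+\bR^{1/2}\bH\bT\bH^{*}\bR^{1/2}\big)^{-1}\Big]\leq\delta
\qquad\text{and}\qquad \mathcal{I}\geq\overline{\mathcal{I}}.
\end{equation}
\end{theorem}

\begin{proof}
By unitary invariance we may delete the zero eigenvalues, so assume $\bR,\bT>0$. Put ${\bf C}=\bR^{-1}$. The system (\ref{delta}) reduces to
$$
\Tr\Big(\delta{\bf C}+\Tr\big(\delta\bT(\bI_t+\delta\bT)^{-1}\big)\,\bI_r\Big)^{-1}=1.
$$
The left side decreases from $\infty$ to $0$ with negative derivative. So the solution is unique and depends smoothly on ${\bf C}$.

For large $N$ take the $N\times N$ matrices $\bA={\bf C}\oplus N^2\bI_{N-r}$ and $\bB=N\bT\oplus{\bf 0}$. Apply Theorem \ref{formula} to $\bA-\epsilon$ and $\bB+\epsilon$ with $\epsilon>0$ small, and put $\alpha=\alpha_0-\epsilon$, $\beta=\beta_0+\epsilon$. This gives
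$$
\E[\Tr\,\bM^{-1}]\leq\gamma,\qquad \gamma:=\frac N{\alpha+\beta}=\Tr(\bA+\alpha)^{-1}=\Tr(\bB+\beta)^{-1}.
$$
Here $\alpha\gamma=\Tr\,\bB(\bB+\beta)^{-1}\in[0,t]$ and $\beta=(N-\alpha\gamma)/\gamma$. Hence
$$
\gamma=\Tr({\bf C}+\alpha)^{-1}+O(1/N),\qquad \alpha=\Tr\,\bT\big(\gamma\bT+1-\alpha\gamma/N\big)^{-1}.
$$
So $(\gamma,\alpha)$ stays bounded as $N\to\infty$, and by uniqueness it tends to $(\delta,\tilde\delta)$.

The upper left $r\times r$ block of $\bM$ is ${\bf C}+\bH_N\bT\bH_N^{*}$, where $\bH_N$ is $\sqrt N$ times the upper left $r\times t$ block of $\bU$. The trace of the inverse of this block is at most $\Tr\,\bM^{-1}$, and it is a bounded continuous function of $\bH_N$. Since $\bH_N$ converges to $\bH$ in distribution, we obtain $\E[\Tr({\bf C}+\bH\bT\bH^{*})^{-1}]\leq\delta$. This is the first inequality.

Now replace ${\bf C}$ by ${\bf C}+c\bI_r$ with $c\geq0$, let $\delta,\tilde\delta$ depend on $c$ accordingly, and put
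\begin{align*}
\Delta(c)={}&\E\big[\log\det({\bf C}+c+\bH\bT\bH^{*})\big]\\
&-\log\det({\bf C}+c+\tilde\delta)-\log\det(\bI_t+\delta\bT)+\delta\tilde\delta.
\end{align*}
By (\ref{delta}) this expression is stationary in $\delta$ and $\tilde\delta$. Therefore
$\Delta'(c)=\E[\Tr({\bf C}+c+\bH\bT\bH^{*})^{-1}]-\delta\leq0$.
As $c\to\infty$ we have $\delta\to0$ and $\tilde\delta\to\Tr\,\bT$, so $\Delta(c)\to0$. Hence $\mathcal{I}-\overline{\mathcal{I}}=\Delta(0)\geq0$.
\end{proof}

\noindent In particular, a precoder chosen by maximizing $\overline{\mathcal{I}}$ achieves at least the rate that $\overline{\mathcal{I}}$ predicts. The entries must be complex. For $r=t=1$, $\bR=1$ and $\bT=T\to\infty$, we have $\overline{\mathcal{I}}-\log T\to-1$, whereas $\E[\log h^2]\approx-1.27$ for a real standard Gaussian $h$.

\begin{cor}
If $\bR=\bI_r$, the MMSE of the linear receiver is at most its large system value:
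$$
\E\Big[\Tr\big(\bI_t+\bT^{1/2}\bH^{*}\bH\bT^{1/2}\big)^{-1}\Big]\leq\Tr(\bI_t+\delta\bT)^{-1}.
$$
\end{cor}

\begin{proof}
The left side is $t-r+\E[\Tr(\bI_r+\bH\bT\bH^{*})^{-1}]$, and the right side is $t-\delta\tilde\delta=t-r+\delta$. Now use (\ref{sinr}).
\end{proof}

\noindent The case $\bT=\bI_t$ follows by transposition. For these one-sided models the contribution of each discarded solution can be followed as the dimension grows. Let $\bH_k$ be a $kr\times kt$ standard complex Gaussian matrix, and put
$$
\bW_k=\frac1k\,\bH_k(\bT\otimes\bI_k)\bH_k^{*},\qquad \mathcal{F}_k(f)=\frac1k\,\E\big[\Tr f(\bW_k)\big].
$$

\begin{theorem}\label{monotone}
Let $\bT$ be positive semidefinite, and let $f$ be continuous and operator convex on $[0,\infty)$. There are a constant $\mathcal{F}_\infty(f)$ and a positive measure $\vartheta$ on $(0,\infty)$ such that
$$
\mathcal{F}_k(f)=\mathcal{F}_\infty(f)-\int e^{-ks}\,d\vartheta(s)\qquad(k\geq1).
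$$
Thus $\mathcal{F}_k(f)$ is nondecreasing in $k$, and its distance to the limit is a completely monotone sequence.
\end{theorem}

\noindent So the mutual information per antenna decreases to its limit, and the MMSE per antenna increases. For $f=-\sqrt x$, $r=t=1$ and $\bT=1$, the monotonicity is the theorem on average singular values of \cite{AP,BD,Hutnik}. The proof uses a double integral of the kind introduced for these matrices in \cite{BBP}.

\begin{proof}
\emph{A double integral.} Let $\theta_i$ be the eigenvalues of $\bT$, and fix $c>0$. Define
$$
S(z)=cz-r\log z+\sum_i\log(1+\theta_iz),\qquad \Xi(z)=zS'(z)=cz-r+\sum_i\frac{\theta_iz}{1+\theta_iz}.
$$
We claim that
\begin{equation}\label{double}
\int_0^\infty z^{m-1}\oint e^{k(S(w)-S(z))}\,k\,\frac{\Xi(z)-\Xi(w)}{z-w}\,\frac{dw}{2\pi i}\,dz
\end{equation}
equals $1$ for $m=0$, and equals $p_k(c):=\frac1k\E[\Tr(c+\bW_k)^{-1}]$ for $m=1$. The contour is a small circle around $0$. Replacing $(r,\bT,c)$ by $(kr,\bT\otimes\bI_k,kc)$ multiplies $S$ by $k$, so it suffices to take $k=1$ and $\bW=\bW_1$, with $\bT$ diagonal.

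The two quantities are the expectations of
$\pi^{-r}\det(c+\bW)\int_{\C^r}\|\phi\|^{2m}e^{-\phi^{*}(c+\bW)\phi}\,d\phi$.
By unitary invariance they equal
$$
\int_0^\infty\frac{z^{r+m-1}e^{-cz}}{(r-1)!}\,\E\big[\det(c+\bW)\,e^{-z\bW_{11}}\big]\,dz.
$$
The weight $e^{-z\bW_{11}}$ has mean $\prod(1+\theta_iz)^{-1}$, and it changes the variances in the first row of $\bH\bT^{1/2}$ to $\theta_i/(1+\theta_iz)$. Under the tilted law the entries are still independent and centered. By the Cauchy--Binet formula, the mean of $\det(c+\bW)/(r-1)!$ under this law is
$$
\sum_{q=0}^{r-1}\frac{c^{r-1-q}}{(r-1-q)!}\Big(c\,e_q(\theta)+\sum_i\frac{\theta_i\,e_q(\theta^{-i})}{1+\theta_iz}\Big).
$$
This is the residue at $w=0$ of $e^{S(w)}(\Xi(z)-\Xi(w))/(z-w)$, which proves the claim.

\vspace{0.1cm}
\noindent\emph{A sum over the zeros of $\Xi$.} The function $\Xi$ preserves the upper half plane, so its zeros $z_j$ are real with $\Xi'(z_j)>0$. One of them, $z_0$, is positive and minimizes $S$ on $(0,\infty)$. The others are negative. The partial fractions of $1/\Xi$ give
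$$
\frac{\Xi(z)-\Xi(w)}{z-w}=\sum_j\frac{\Xi(z)\,\Xi(w)}{\Xi'(z_j)(z-z_j)(w-z_j)}.
$$
Insert this in $z_0$ times the case $m=0$ of (\ref{double}) minus the case $m=1$. The term $j=0$ vanishes. Integrating by parts in $z$ and using $\oint e^{kS}S'\,dw=0$, we get
\begin{equation}\label{branches}
z_0-p_k(c)=\sum_{j\neq0}\frac{(z_0-z_j)|z_j|}{\Xi'(z_j)}\int_0^\infty\frac{e^{-kS(z)}}{(z-z_j)^2}\,dz\ \oint\frac{e^{kS(w)}S'(w)}{w-z_j}\,\frac{dw}{2\pi i}.
\end{equation}
The last integrand has no pole other than $w=0$.

\vspace{0.1cm}
\noindent\emph{Steepest descent.} Take principal logarithms in $S$. Since $S''(z_0)>0$ and $S'$ has no zeros in the upper half plane, there is a curve $w(s)$ in that half plane, starting at $z_0$, with $S(w(s))=S(z_0)-s$. It is defined on a maximal interval $0<s<s_*\leq\infty$, and it leaves every compact subset of the half plane as $s\to s_*$. On the curve $\mathrm{Im}\,w$ is bounded, because $\mathrm{Im}\,S=0$. As $s\to s_*$ it cannot accumulate on $[0,\infty]$, where $\mathrm{Re}\,S\geq S(z_0)$. So along some sequence $s\to s_*$ it tends to a negative number, or else $\mathrm{Re}\,w\to-\infty$.

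Follow the curve from $z_0$ to $w(s)$, descend vertically to $\overline{w(s)}$, and return along the conjugate curve. This contour winds once around $0$, and in both cases the contribution of the vertical segment tends to zero. Hence the contour integral in (\ref{branches}) equals
$$
\frac{e^{kS(z_0)}}{\pi}\int_0^{s_*}e^{-ks}\,\frac{\mathrm{Im}\,w(s)}{|w(s)-z_j|^2}\,ds.
$$
As $S(z)\geq S(z_0)$ for $z>0$, we conclude that $z_0-p_k(c)=\int e^{-ks}d\vartheta_c(s)$ for a positive measure $\vartheta_c$ on $(0,\infty)$ that does not depend on $k$.

\vspace{0.1cm}
\noindent\emph{General $f$.} By \cite[Theorem 8.1]{HMPB}, $f(x)$ is a polynomial of degree at most two plus
$$
\int_{(0,\infty)}\Big(\frac x{1+c}-1+\frac c{x+c}\Big)\,d\varpi(c),
$$
where $\varpi$ is a positive measure with $\int(1+c)^{-2}d\varpi<\infty$. The moments $\mathcal{F}_k(1)=r$, $\mathcal{F}_k(x)=r\Tr\,\bT$ and $\mathcal{F}_k(x^2)=r^2\Tr\,\bT^2+r(\Tr\,\bT)^2$ do not depend on $k$. With $\vartheta=\int c\,\vartheta_c\,d\varpi(c)$ we therefore have
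$$
\mathcal{F}_k(f)-\mathcal{F}_1(f)=\int(e^{-s}-e^{-ks})\,d\vartheta(s).
$$
The left side is bounded in $k$, because $f(x)=O(1+x^2)$. So $\int e^{-s}d\vartheta<\infty$, and the Theorem follows.
\end{proof}

\section{Conclusion}

\noindent For positive definite $\bA$ and $\bB$, the hook expansion turns the mean trace of $(\bA+\bU\bB\bU^{*})^{-1}$ into an average over all the solutions of the subordination equations, and free probability keeps the one with the largest value. This makes the free convolution an upper bound for operator convex averages in every dimension, and the large system formula an achievable rate for every complex Rayleigh channel with Kronecker correlation. We do not know whether Theorem \ref{main} extends to three or more summands, or whether its left side is monotone along $\bA\otimes\bI_k$ and $\bB\otimes\bI_k$.

\end{document}
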